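\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\CL}{\mathit{CLATT}}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Algorithm}{Algorithm}

\title{Instrumented Difference-in-Differences\\ without a Stable Control Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policies adopted at different dates often serve as instruments for a treatment that is spreading everywhere. Existing identification results then either restrict how treatment effects differ across cohorts or call for a control group whose treatment rate is constant. We show that staggered exposure can replace both requirements. When exposure changes the speed of take-up, the resulting kink reveals the common trend in potential outcomes at the exposure date, and integrating over exposure dates recovers the whole trend. This point identifies the complier effect of every cohort at every horizon, with arbitrary cohort specific marginal treatment effect curves and endogenous timing. Identification fails across any interval of dates without kinks, and hence whenever take-up jumps on exposure in all groups. With $N$ observations, $K$ exposure dates, curves of smoothness $s\geq1$ and large cells, the minimax estimation error is of order $N^{-s/(2s+3)}+K^{-s}$, and we give an estimator that attains it. The identification result extends to the changes-in-changes model.
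\end{abstract}

\section{Introduction}

Reforms that reach different regions at different dates are a common source of instruments. Black et al.\ (2005) use a school reform in this way to instrument education, and Akerman et al.\ (2015) use a public infrastructure program to instrument broadband adoption. Treatments such as schooling and new technologies tend to spread with or without a reform. The treatment rate is then rising in the comparison regions too, and part of their outcome trend is itself a treatment effect.

The literature offers two responses. Miyaji (2024) develops the staggered instrumented difference-in-differences (DID-IV) design, which assumes parallel trends in the outcomes that would prevail without the instrument. The Wald-DID estimand then equals the cohort specific local average treatment effect on the treated (CLATT). When the treatment is spreading, however, this assumption ties the treatment effects of one cohort to those of another. De Chaisemartin and D'Haultf\oe uille (2018, hereafter dCDH) place the trend restriction on the treated and untreated potential outcomes. Their Fuzzy DID design leaves differences in effects across groups free, but it needs a control group whose treatment rate does not move. Without one, they obtain only bounds. A researcher thus seems forced to give up either trending comparison groups or free heterogeneity across cohorts.

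In this paper, we show that a staggered design can accommodate both. We keep the selection equation and the potential outcome trends of Fuzzy DID, and we let the treatment rate rise strictly in every group at every date. Theorem \ref{thm:id} gives a closed form expression for each CLATT. Each group may have its own marginal treatment effect curve, which need only be integrable. Its exposure date may depend on that curve in any way, provided that the date has a conditional density.

The idea is as follows. The mean outcome of the treated in a group changes for two reasons: the common trend, and the arrival of new adopters. The second component is proportional to the speed of adoption. If exposure changes that speed, we see the same margin of adoption crossed at two speeds, one just before exposure and one just after. Extrapolating linearly to speed zero gives the trend that a stable control group would have shown at that instant. One cohort supplies this trend at one date only, but staggered cohorts supply it at every date.

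We next show why these ingredients are needed. By Theorem \ref{thm:non}, if no group has a kink during some interval, complier effects that span the interval are not identified. They can differ by any amount between two processes that generate the same data. This applies when exposure dates are few, when take-up jumps at exposure, and when it accelerates without a change of slope. For this purpose, a policy that is phased in is more informative than one that takes full effect at once.

We then turn to sampled data with finitely many periods and cohorts. Theorem \ref{thm:rate} shows that the minimax error is of order $N^{-s/(2s+3)}+K^{-s}$ when cells are large relative to the number of periods. The second term measures how much identification is lost with only $K$ exposure dates. The first is the statistical cost of leaving heterogeneity across cohorts free, and it is substantial: $N^{-1/5}$ for Lipschitz curves. Our estimator attains this rate with an estimated first stage and with no smoothness of the time effects. Finally, Theorem \ref{thm:cic} identifies the compliers' outcome distributions in a model that is invariant to the scale of the outcome.

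After a review of earlier work, Section \ref{sec:id} presents the design and the identification results. Section \ref{sec:est} covers estimation, and Section \ref{sec:ext} gives extensions. Section \ref{sec:comp} relates the results to DID-IV and Fuzzy DID, and Section \ref{sec:con} closes the paper. The Appendix contains the proofs.

\subsection*{Related literature}

Our target parameter and first stage assumptions come from the DID-IV literature (de Chaisemartin, 2010; Hudson et al., 2017; Miyaji, 2024). Raaschou-Pedersen (2026) adds covariates to that design, and Picchetti (2026) studies a design-based version. De Chaisemartin et al.\ (2026) point out that parallel trends with respect to an instrument restricts effect heterogeneity. Our outcome models are multi-period versions of those behind the time-corrected and changes-in-changes estimands of dCDH. Once the time effects are known, our last step is their time correction. Our contribution is to identify the time effects without their stable group.

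A second literature identifies time effects in nonseparable models. It uses units whose treatment does not change, or changes arbitrarily little (Graham and Powell, 2012; Chernozhukov et al., 2015; de Chaisemartin et al., 2024), or a point where the treatment distributions of two periods cross (D'Haultf\oe uille et al., 2023). None of these is available here. Chamberlain (1992) dispenses with stayers when each unit's response has fewer parameters than there are periods. Ishihara (2020) does so when a common outcome function is monotone in a scalar unobservable. We allow each group an unknown function of its own. To our knowledge, point identification has not been established in this case.

The local step in our argument is borrowed from the regression kink design (Card et al., 2015; see Dong, 2018, for binary treatments). The condition that timing has a density adapts the imprecise control condition of Lee (2008). That literature uses a kink to recover an effect at the kink. We use it to recover the slope of the time effect, and we join these slopes across cohorts to obtain effects far from the exposure date.

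\section{Staggered DID-IV designs with a trending treatment}\label{sec:id}

\subsection{Set up}

Time is $t\in[0,1]$. There is a population of groups $g$, such as municipalities, each with an exposure date $E_g\in(0,1)$. A cohort consists of the groups that share an exposure date. The never exposed cohort is treated as one additional, fixed group, labelled $\infty$. For each group we observe $E_g$ and, at every date, the joint distribution of an outcome $Y$ and a binary treatment $D$. Individuals are not linked across dates, as in repeated cross sections or comparisons of birth cohorts. Identification refers to the population distribution of these group records.

Let $Y_t(0)$ and $Y_t(1)$ be the potential outcomes. This notation incorporates the exclusion and no carryover assumptions of Miyaji (2024). Let $D_t$ be the treatment taken at date $t$, and $D_t^\infty$ the treatment that would be taken if the group were never exposed. Their means in group $g$ are $p_g(t)$ and $p_g^\infty(t)$, with $p_\infty^\infty=p_\infty$. We refer to the joint distribution of $(E_g,p_g,p_g^\infty)$, together with $p_\infty$, as the first stage. The mean outcome by treatment status and its gap to the never exposed cohort are
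\[
R_{g,d}(t)=\E[Y_t\mid D_t=d,g],\qquad G_{g,d}(t)=R_{g,d}(t)-R_{\infty,d}(t).
\]

\subsection{Target parameter}

For $t>E_g$, we wish to identify
\[
\CL_{g,t}=\E[Y_t(1)-Y_t(0)\mid D_t>D_t^\infty,\,g].
\]
The parameter $\CL_{e,t}$ of Miyaji (2024) is its average over the groups with $E_g=e$, weighted by their numbers of compliers. When $(g,t)$ is fixed, we write $p=p_g(t)$ and $q=p_g^\infty(t)$. We also set $p^{(1)}=p$ and $p^{(0)}=1-p$, and likewise for $q$.

\subsection{Identifying assumptions}

\begin{Assumption}[Treatment participation]\label{as:part}
In every group and at every date, $D_t=\mathbf 1\{V\leq p_g(t)\}$ and $D^\infty_t=\mathbf 1\{V\leq p^\infty_g(t)\}$, where $V$ is uniform on $[0,1]$ and both rates lie in $(0,1)$. The path $p_g^\infty$ is continuously differentiable with a strictly positive derivative. We have $p_g(t)=p_g^\infty(t)$ for $t\leq E_g$, and $p_g(t)>p_g^\infty(t)$ for $t>E_g$.
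\end{Assumption}

This is the threshold model of dCDH, combined with no anticipation, monotonicity and relevance. The positive derivative places us in the case where no unexposed group is ever stable.

\begin{Assumption}[Parallel trends in potential outcomes]\label{as:out}
For $d\in\{0,1\}$, there are a function $\lambda_d$ and integrable functions $m_{g,d}$ such that
\[
\E[Y_t(d)\mid V=v,g]=\lambda_d(t)+m_{g,d}(v).
\]
\end{Assumption}

The time effects $\lambda_0$ and $\lambda_1$ are arbitrary and need not be continuous. The marginal treatment effect (Heckman and Vytlacil, 2005) is $\lambda_1(t)-\lambda_0(t)+m_{g,1}(v)-m_{g,0}(v)$. It varies freely with $g$ and $v$, while its movement over time is common to all.

\begin{Assumption}[Parallel trends in the treatment]\label{as:treat}
The difference $p_g^\infty(t)-p_\infty(t)$ does not depend on $t$.
\end{Assumption}

This assumption is used only to identify $q$, which defines the compliers.

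\begin{Assumption}[Continuity or imprecise timing]\label{as:time}
At least one of the following holds.
\begin{itemize}
\item[(a)] The functions $m_{g,d}$ are continuous, including for $g=\infty$.
\item[(b)] Conditional on $\xi_g=(p_g^\infty,m_{g,0},m_{g,1})$, the date $E_g$ has a Lebesgue density.
\end{itemize}
\end{Assumption}

Either condition prevents groups from being exposed at the exact moment when the type of their marginal adopter changes abruptly. Condition (b) imposes no smoothness and allows strong selection. For example, $E_g$ may be any function of $\xi_g$ plus an independent, continuously distributed delay, however short.

We call group $g$ \emph{kinked} if $p_g$ is continuous at $E_g$ and has a finite right derivative $a_g$ there that differs from its left derivative $b_g$. For a kinked group, let $G^+_{g,d}$ and $G^-_{g,d}$ be the right and left derivatives of $G_{g,d}$ at $E_g$, and define
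\begin{equation}\label{eq:Phi}
\Phi_{g,d}=\frac{b_gG^+_{g,d}-a_gG^-_{g,d}}{a_g-b_g}.
\end{equation}
We call an interval \emph{covered} if $\Prb(g\text{ is kinked},\,E_g\in A)>0$ for each of its Borel subsets $A$ of positive Lebesgue measure. Finally, a \emph{matching date} for $(g,t)$ is a date $\tau<t$ with $p_g(\tau)=p_g^\infty(t)$. At that date, the group had already reached the rate that it would have reached at $t$ without the instrument. If $p_g$ is continuous, a matching date exists in $(E_g,t)$.

\begin{Theorem}\label{thm:id}
Suppose Assumptions \ref{as:part}--\ref{as:time} hold.
\begin{itemize}
\item[(i)] For each $d$ there is a function $\varphi_d$ such that, for almost every kinked group, $\Phi_{g,d}$ exists and equals $\varphi_d(E_g)$. On any covered interval $[t_0,t_1]$, this equality determines $\varphi_d$ almost everywhere, and
\begin{equation}\label{eq:lambda}
\lambda_d(t_1)-\lambda_d(t_0)=R_{\infty,d}(t_1)-R_{\infty,d}(t_0)-\int_{t_0}^{t_1}\varphi_d(u)\,du.
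\end{equation}
\item[(ii)] If $t>E_g$ has a matching date $\tau$ and $[\tau,t]$ is covered, then
\begin{equation}\label{eq:main}
\CL_{g,t}=\frac{1}{p-q}\sum_{d=0}^{1}\left\{p^{(d)}R_{g,d}(t)-q^{(d)}\Big[R_{\infty,d}(t)+G_{g,d}(\tau)-\int_\tau^t\varphi_d\Big]\right\}.
\end{equation}
\end{itemize}
In particular, if every $p_g$ is continuous and kinked and $E_g$ has a positive density on $(0,1)$, then $\CL_{g,t}$ is identified for every group and every $t>E_g$.
\end{Theorem}
\begin{proof}See the Appendix.\end{proof}

To see where \eqref{eq:Phi} comes from, define
\[
M_{g,1}(x)=\frac1x\int_0^xm_{g,1}(v)\,dv,\qquad M_{g,0}(x)=\frac1{1-x}\int_x^1m_{g,0}(v)\,dv.
\]
Assumptions \ref{as:part} and \ref{as:out} give
\begin{equation}\label{eq:rep}
R_{g,d}(t)=\lambda_d(t)+M_{g,d}(p_g(t)).
\end{equation}
The never exposed cohort fails to reveal $\lambda_d$ because of its composition term $k_d(t)=M_{\infty,d}(p_\infty(t))$. The two slopes of the gap at exposure are
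\begin{equation}\label{eq:slopes}
G^-_{g,d}=b_gM'_{g,d}(p_g(E_g))-k_d'(E_g),\qquad G^+_{g,d}=a_gM'_{g,d}(p_g(E_g))-k_d'(E_g).
\end{equation}
The combination \eqref{eq:Phi} removes the exposed group's own heterogeneity and leaves $k_d'(E_g)$. Each newly exposed group therefore measures how fast the composition of the control group is distorting its trend.

The model is overidentified, since kinked groups exposed at the same date must share the same $\Phi_{g,d}$. Moreover, \eqref{eq:main} holds for any $\tau<t$ with $[\tau,t]$ covered if we replace $q$ by $p_g(\tau)<p$ and the compliers by the individuals with $p_g(\tau)<V\leq p$. It thus identifies the switchers' effect of dCDH as well.

\subsection{The role of kinks and staggering}

We call the first stage \emph{regular} if $p_\infty$ is twice continuously differentiable, and the restrictions of each $p_g$ to $[0,E_g]$ and $(E_g,1]$ extend to twice continuously differentiable functions with positive derivatives on the closed intervals. At exposure, a regular path may jump, have a kink, or do neither.

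\begin{Theorem}\label{thm:non}
Consider a process that satisfies Assumptions \ref{as:part}--\ref{as:time} and has a regular first stage. Let $I=(t_0,t_1)\subseteq(0,1)$ be an interval with $\Prb(g\text{ is kinked},\,E_g\in I)=0$. For every $x\in\mathbb R$, there are two processes with this first stage such that:
\begin{itemize}
\item[(i)] both satisfy Assumptions \ref{as:part}--\ref{as:treat} and each part of Assumption \ref{as:time} that the original process satisfies;
\item[(ii)] they generate the same distribution of $(Y,D)$ in every group at every date;
\item[(iii)] their values of $\CL_{g,t}$ differ by $xq/(p-q)$ for all $t>E_g$ with $t\geq t_1$ and $q\leq p_g(t_0)$.
\end{itemize}
If the two processes are not required to satisfy Assumption \ref{as:time}, the conclusion holds for every interval $I$.
\end{Theorem}
\begin{proof}See the Appendix.\end{proof}

If no group is kinked, we may place $I$ just before any date $t$, so no CLATT is identified. If there are finitely many exposure dates, the same is true. Suppose instead that the dates of the kinked groups have a density that is positive exactly on a finite union of intervals. For regular first stages, Theorems \ref{thm:id} and \ref{thm:non} then give an exact criterion: a CLATT with matching date $\tau$ is identified in the model if and only if $[\tau,t]$ is covered.

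Theorem \ref{thm:non} concerns point identification. The outcome dispersion in its construction grows with $|x|$, so it does not exclude informative bounds for a given data set.

\section{Estimation}\label{sec:est}

Exact identification uses a continuum of dates. We now ask how much can be learned from a finite design.

\subsection{Sampling scheme}

To leave room around the rollout, let time run over $[-1,2]$, with observations at the multiples of $1/T$, where $T\geq2$. Let $K$ divide $T$. There are $K$ exposed cohorts. Each is one group, labelled by its exposure date $g\in\mathcal E=\{0,1/K,\dots,(K-1)/K\}$. At each date, we draw $n$ individuals from each exposed cohort and $nK$ from the never exposed cohort, all independently, with $n$ even. The sample size is of order $N=nKT$. The target is $\theta=\CL_{e,t}$ for a cohort $e\in\mathcal E$ and an observation date $t$ with $e+1/2\leq t\leq1$.

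Fix $s\geq1$ and $L\geq8$, and put $\ell=\lceil s\rceil$. The H\"older norm $\|f\|_{s}$ is the largest of the suprema of $|f|,\dots,|f^{(\ell-1)}|$ and the H\"older constant of order $s-\ell+1$ of $f^{(\ell-1)}$. Let $\mathcal P$ be the set of processes that satisfy Assumptions \ref{as:part}--\ref{as:treat} and the following conditions.

\begin{Assumption}[Smoothness and strength]\label{as:smooth}
For all $g\in\mathcal E\cup\{\infty\}$ and $d\in\{0,1\}$:
\begin{itemize}
\item[(a)] $p_g$ is continuous with values in $[1/L,1-1/L]$. On each side of the exposure date (everywhere, if $g=\infty$), $\|p_g\|_{s+1}\leq L$ and $p_g'\geq1/L$. For $g\in\mathcal E$ and $u\geq g$, $p_g(u)-p_g^\infty(u)\geq(u-g)/L$.
\item[(b)] $\|m_{g,d}\|_s\leq L$, $\sup|\lambda_d|\leq L$, and $\mathrm{Var}(Y_u\mid D_u=d,g)\leq L$ at every date $u$.
\end{itemize}
\end{Assumption}

Nothing links the curves of different cohorts, and the time effects remain arbitrary bounded functions.

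\subsection{The integrated kink estimator}

Let
\[
h_*=\max\big\{N^{-1/(2s+3)},\ \ell/K,\ (n^{-1}\log T)^{1/(2s)}\big\}.
\]
If $h_*>1$, set $\hat\theta=0$. Otherwise, take the bandwidth $h=1/\lfloor1/h_*\rfloor$ and proceed as follows. The trimming constants $c_0$ and $C_0$ depend only on $(s,L)$ and are specified in the proof.

\begin{Algorithm}\label{alg}\mbox{}
\begin{itemize}
\item[(i)] Split every cohort-by-date cell in half. From the first half, compute the treatment rate $\hat p_g(u)$. From the second, compute the mean outcome $\hat R_{g,d}(u)$ among those with $D=d$, or zero if there are none. Let $\hat G_{g,d}=\hat R_{g,d}-\hat R_{\infty,d}$.
\item[(ii)] For each $g\in\mathcal E$, fit polynomials of degree $\ell$ to $\hat p_g$ and $\hat G_{g,d}$ by least squares, separately on $[g,g+h]$ and $[g-h,g]$. Denote their slopes at $g$ by $\hat a_g,\hat b_g$ and $\hat G^+_{g,d},\hat G^-_{g,d}$.
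\item[(iii)] Divide $[0,1)$ into blocks $[jh,(j+1)h)$. Let $P_j(u)$ be the vector of powers $0,\dots,\ell-1$ of $(u-jh)/h$. With $\operatorname{avg}_j$ the average over exposure dates in block $j$, form
\[
\hat A_j=\operatorname{avg}_j\,(\hat a_g-\hat b_g)P_j(g)P_j(g)^\top,\qquad
\hat B_{j,d}=\operatorname{avg}_j\,(\hat b_g\hat G^+_{g,d}-\hat a_g\hat G^-_{g,d})P_j(g).
\]
Set $\hat\gamma_{j,d}=\hat A_j^{-1}\hat B_{j,d}$ if the smallest eigenvalue of $\hat A_j$ is at least $c_0$ and this vector has norm at most $C_0$. Otherwise set $\hat\gamma_{j,d}=0$. On block $j$, let $\hat\varphi_d(u)=P_j(u)^\top\hat\gamma_{j,d}$.
\item[(iv)] Extend $\hat p_e$ and $\hat G_{e,d}$ to each $u\in[e,t]$ by polynomial interpolation through the $\ell+1$ consecutive dates that start at $\lfloor Tu\rfloor/T$. Let $\hat q=\hat p_e(e)+\hat p_\infty(t)-\hat p_\infty(e)$, and let $\hat\tau$ be the smallest minimizer of $|\hat p_e(u)-\hat q|$ on $[e,t]$.
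\item[(v)] Obtain $\hat\theta$ by substituting these estimates into \eqref{eq:main}, with denominator $\max\{\hat p_e(t)-\hat q,\,1/(2L)\}$.
\end{itemize}
\end{Algorithm}

Step (iii) pools neighboring cohorts before dividing, because the kink of a single cohort may be estimated too imprecisely to serve as a denominator.

\begin{Theorem}\label{thm:rate}
Let $r_{N,K}=N^{-s/(2s+3)}+K^{-s}$. There are constants $c,C>0$, depending only on $(s,L)$, such that for all $n$, $K$ and $T$ as above,
\[
c\,r_{N,K}\ \leq\ \inf_{\tilde\theta}\sup_{\mathcal P}\E|\tilde\theta-\theta|\ \leq\ \sup_{\mathcal P}\E|\hat\theta-\theta|\ \leq\ C\Big(r_{N,K}+\sqrt{n^{-1}\log T}\Big).
\]
The infimum is over all estimators, and the lower bound holds even if the first stage is known. If $n\geq T^{3s/2}$, the minimax error is of exact order $r_{N,K}$ and $\hat\theta$ attains it.
\end{Theorem}
\begin{proof}See the Appendix.\end{proof}

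The lower bound $K^{-s}$ comes from two processes with identical data distributions, so no amount of data removes it. It ceases to matter once $K$ is of order $N^{1/(2s+3)}$. The number of exposure dates therefore needs to grow only as a small power of the sample size.

\begin{Remark}[A three-period version]
The argument has a direct analog for coarse data. Fix $d$ and three consecutive dates, and let group $g$ be exposed at the middle one. Let $x_1,x_2$ be the two increments of $p_\infty$, so that those of $p_g$ are $x_1$ and $x_2+\pi$ for some $\pi>0$. Let $y_1,y_2$ and $\tilde y_1,\tilde y_2$ be the increments of $R_{\infty,d}$ and $R_{g,d}$. If $|M''_{\infty,d}|$ and $|M''_{g,d}|$ are at most $B$, the first increment $\Delta\lambda_d$ of the time effect satisfies
\[
\left|\Delta\lambda_d-\tilde y_1-\frac{x_2(\tilde y_1-y_1)-x_1(\tilde y_2-y_2)}{\pi}\right|\leq\frac{Bx_1(x_1+x_2+\pi)^2}{\pi}.
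\]
Indeed, let $z$ and $\tilde z$ be the changes in the secant slopes of $M_{\infty,d}$ and $M_{g,d}$ from the first step to the second. By \eqref{eq:rep}, the expression inside the bars equals $x_1\{(x_2+\pi)\tilde z-x_2z\}/\pi$, and $|z|,|\tilde z|\leq B(x_1+x_2+\pi)/2$. The error depends on curvature within each group and not on differences between the groups.
\end{Remark}

\section{Extensions}\label{sec:ext}

We consider two alternatives to Assumption \ref{as:out}. Both use the setting of Section \ref{sec:id}.

\subsubsection*{Group specific trends}

Assumption \ref{as:out} gives every group exactly the same trend. It is enough that trends agree on average.

\begin{Corollary}\label{cor}
Add a term $\varepsilon_{g,d}(t)$ to the right side of Assumption \ref{as:out}, with $\varepsilon_{\infty,d}=0$, and keep the other assumptions of Theorem \ref{thm:id}. Suppose its paths are continuously differentiable, $\E\sup_t|\varepsilon'_{g,d}(t)|<\infty$, and $\E[\varepsilon'_{g,d}(t)\mid E_g,p_g]=0$ for all $t$. Define $\varphi_d(u)=\E[\Phi_{g,d}\mid E_g=u,\ g\text{ is kinked}]$. Then, whenever $[\tau,t]$ is covered, the difference between the two sides of \eqref{eq:main} has mean zero conditional on $(E_g,p_g)$.
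\end{Corollary}

\subsubsection*{Changes-in-changes}

Additive time effects depend on the scale of the outcome. The following model, adapted from Athey and Imbens (2006) and dCDH, does not.

\begin{Assumption}[Nonseparable outcomes]\label{as:cic}
$Y_t(d)=\Lambda_{d,t}(U_d)$, where $\Lambda_{d,t}$ is continuous and strictly increasing on $(0,1)$ and common to all groups. In group $g$, the pair $(U_d,V)$ has a density $f_{g,d}$ on $[0,1]^2$ that does not depend on $t$. This density is bounded above and away from zero, and the functions $f_{g,d}(\cdot,v)$, $v\in[0,1]$, are equicontinuous.
\end{Assumption}

The dependence of $\Lambda_{d,t}$ on $t$ is unrestricted, and treatment effects may now evolve differently across groups and individuals. Let $F_{g,d,t}$ be the distribution function of $Y_t$ given $D_t=d$ in group $g$. The role of the gap is played by $C_{g,d}(t,r)=F_{g,d,t}(F_{\infty,d,t}^{-1}(r))$ for $r\in(0,1)$.

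\begin{Theorem}\label{thm:cic}
Suppose Assumptions \ref{as:part}, \ref{as:treat} and \ref{as:cic} hold, and Assumption \ref{as:time} holds with $f_{g,d}$ in place of $m_{g,d}$. There is a function $w_d$ such that, for almost every kinked group and all $r\in(0,1)$,
\begin{equation}\label{eq:w}
w_d(E_g,r)=\frac{b_g\,\partial_t^+C_{g,d}(E_g,r)-a_g\,\partial_t^-C_{g,d}(E_g,r)}{(a_g-b_g)\,\partial_rC_{g,d}(E_g,r)}.
\end{equation}
Let $\tau$ be a matching date for $(g,t)$ with $[\tau,t]$ covered. For each $r_0\in(0,1)$, exactly one Lipschitz path in $(0,1)$ satisfies $r(\tau)=r_0$ and $r'(u)=w_d(u,r(u))$ for almost every $u\in[\tau,t]$. Write $\Gamma_d(r_0)=r(t)$ and $Q_d=F^{-1}_{\infty,d,t}\circ\Gamma_d\circ F_{\infty,d,\tau}$. Then
\begin{equation}\label{eq:dist}
\Prb(Y_t(d)\leq y\mid D_t>D_t^\infty,g)=\frac{p^{(d)}F_{g,d,t}(y)-q^{(d)}F_{g,d,\tau}(Q_d^{-1}(y))}{p^{(d)}-q^{(d)}}
\end{equation}
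for $y$ in the range of $\Lambda_{d,t}$. Hence the compliers' quantile treatment effects are identified, and so is $\CL_{g,t}$ when the means exist.
\end{Theorem}
\begin{proof}See the Appendix.\end{proof}

With a stable control group, $\Gamma_d$ would be the identity and $Q_d$ would be the quantile-quantile transform of dCDH. The map $\Gamma_d$ corrects for the drift of ranks in the control group as its composition changes.

\section{Comparison with DID-IV and Fuzzy DID}\label{sec:comp}

Let $w^{DID}_{g,t}$ be the Wald-DID estimand that compares group $g$ with the never exposed cohort between $E_g$ and $t$. Write $\beta_g=m_{g,1}-m_{g,0}$ and $\Delta=\lambda_1-\lambda_0$. Under Assumptions \ref{as:part}--\ref{as:treat}, the mean outcome without the instrument is $\lambda_0(t)+\int_0^1m_{g,0}+q\Delta(t)+\int_0^q\beta_g$. Taking the double difference gives the following version of a decomposition in dCDH:
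\begin{align*}
(p-q)\big(w^{DID}_{g,t}-\CL_{g,t}\big)={}&\big[p_g(0)-p_\infty(0)\big]\big[\Delta(t)-\Delta(E_g)\big]\\
&+\int_{E_g}^t\big[\beta_g(p_g^\infty(u))-\beta_\infty(p_\infty(u))\big]\,dp_\infty(u).
\end{align*}
Within our model, the DID-IV assumption on outcome trends says that the right side is zero. The first term combines an initial gap in treatment rates with a change in effects over time. The second compares the effects of those who would have adopted anyway in the two groups.

Our results show when the data can decide this question. With kinks throughout $[\tau,t]$, the left side is identified. The DID-IV assumption can then be checked after exposure, given our assumptions. Without kinks, pre-exposure data cannot settle it. To see this, start the proof of Theorem \ref{thm:non} from $\lambda_d=m_{g,d}=0$ under Assumption \ref{as:time}(a). All mean outcomes are then zero, so all outcome pre-trends and all Wald-DID estimands vanish. Yet the second process has a CLATT of $xq/(p-q)$.

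Neither set of assumptions contains the other. DID-IV does not need a threshold model or common trends in potential outcomes, and it delivers the parametric rate. Our approach removes its restriction across cohorts, at the cost given in Theorem \ref{thm:rate}. Relative to Fuzzy DID, we exchange the stable group for many kinks and Assumption \ref{as:time}. Both stability and kinks are visible in the first stage, so the choice can be made before looking at outcomes.

\section{Conclusion}\label{sec:con}

Staggered exposure can stand in for the stable control group that fuzzy designs have required. When exposure changes the speed of take-up, complier effects are point identified at all horizons with no restriction on how effect curves differ across groups. We have also shown where this identification fails and how accurately the effects can be estimated.

The analysis assumes a binary treatment and no carryover. The estimator needs many exposure dates, and its tuning uses the smoothness class. Adaptive estimation, practical confidence intervals and ordered treatments remain open.

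\appendix
\section{Proofs}

\paragraph{Proof of Theorem \ref{thm:id}}
\begin{proof}
(i) Each $M_{g,d}$ is absolutely continuous on compact subintervals of $(0,1)$, and so is differentiable outside a null set. Each $p_g^\infty$ is an increasing bi-Lipschitz map. Hence $k_d=M_{\infty,d}\circ p_\infty$ is absolutely continuous.

We claim that, almost surely, $M_{g,d}$ is differentiable at $p_g(E_g)=p_g^\infty(E_g)$ and $k_d$ is differentiable at $E_g$. Under Assumption \ref{as:time}(a), both are differentiable everywhere. Under (b), consider the dates $u$ at which $k_d$ is not differentiable or $M_{g,d}$ is not differentiable at $p_g^\infty(u)$. They form a Lebesgue null set that depends only on $\xi_g$. The set is jointly measurable in $(\xi_g,u)$, because differentiability of a continuous function can be checked along rational increments. Conditional on $\xi_g$, the date $E_g$ falls in it with probability zero. This proves the claim.

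By \eqref{eq:rep}, $G_{g,d}=M_{g,d}\circ p_g-k_d$. For a kinked group, the one-sided chain rule gives \eqref{eq:slopes}, and therefore $\Phi_{g,d}=k_d'(E_g)$. We take $\varphi_d=k_d'$. Any other function with this property agrees with $k_d'$ almost everywhere on a covered interval, by the definition of coverage. Since $\lambda_d=R_{\infty,d}-k_d$ and $k_d$ is absolutely continuous, \eqref{eq:lambda} follows.

(ii) Assumption \ref{as:treat} identifies $q=p_g(E_g)+p_\infty(t)-p_\infty(E_g)$, and hence $\tau$. The compliers are the individuals with $q<V\leq p$, so
\begin{align*}
(p-q)\CL_{g,t}&=\E[Y_t(D_t)\mid g]-\E[Y_t(D_t^\infty)\mid g]\\
&=\sum_d p^{(d)}R_{g,d}(t)-\sum_dq^{(d)}\big[\lambda_d(t)+M_{g,d}(q)\big].
\end{align*}
We have $\lambda_d(t)=R_{\infty,d}(t)-k_d(t)$. Since $p_g(\tau)=q$, we also have $M_{g,d}(q)=G_{g,d}(\tau)+k_d(\tau)$. Substitution gives \eqref{eq:main}.
\end{proof}

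The next lemma turns statements about means into statements about full distributions. It is used in both negative results.

\begin{Lemma}\label{lem}
Fix a first stage and two collections $(\lambda,m)$ and $(\tilde\lambda,\tilde m)$, with means $R$ and $\tilde R$ given by \eqref{eq:rep}. There are two processes that satisfy Assumption \ref{as:out} with these collections and have the following properties. For each $(g,d,t)$, the Kullback--Leibler divergence between their laws of $Y_t$ given $D_t=d$ is at most $(R_{g,d}(t)-\tilde R_{g,d}(t))^2/2$. The conditional variances are at most $1+\sup m_{g,d}^2+\sup\tilde m_{g,d}^2$.
\end{Lemma}
\begin{proof}
Fix $(g,d,t)$ and drop these indices. Let $V'$ have the law of $V$ given $D_t=d$, let $\zeta$ be standard normal, and take $V,V',\zeta$ independent. Define the potential outcome in the two processes as
\[
\lambda+m(V)+[\tilde m(V')-\tilde M(p)]+\zeta\qquad\text{and}\qquad\tilde\lambda+\tilde m(V)+[m(V')-M(p)]+\zeta.
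\]
The brackets have mean zero, so Assumption \ref{as:out} holds. Given $D_t=d$, the variables $V$ and $V'$ are independent and identically distributed. The observed outcomes thus have the laws of $R+S+\zeta$ and $\tilde R+S+\zeta$, where $S=m(V)-M(p)+\tilde m(V')-\tilde M(p)$. Revealing $S$ cannot reduce the divergence and leaves two normal laws with unit variance. The variance bound is immediate.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:non}}
\begin{proof}
Choose a smooth function $\eta$ with $\eta(t_0)=0$ and $\eta(t_1)=1$ whose derivative has compact support in $I$. Every $p_g$ is strictly increasing, since any jump at $E_g$ is upward. For each group, including $\infty$, define $c_g$ on the range of $p_g$ by $c_g(p_g(u))=\eta(u)$. Set $c_g=0$ below $p_g(0)$ and $c_g=1$ above $p_g(1)$. If $p_g$ jumps, fill the gap in its range with the cubic that matches the values and first derivatives at the two ends.

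For almost every group, $c_g$ has a Lipschitz derivative. By regularity, this needs checking only at exposure. At a jump, it holds by construction. If there is neither a jump nor a kink, $p_g^{-1}$ itself has a Lipschitz derivative. At a kink, $E_g\notin I$, so $\eta$ is constant near $E_g$. It follows that $\nu_g(v)=(vc_g(v))'$ is Lipschitz and vanishes near zero.

Let $W_g$ be a standard Brownian motion on $[0,1]$, independent of everything else, and set $W_\infty=0$. If only Assumption \ref{as:time}(a) is to be preserved, we may instead take $W_g=0$. Leave $\lambda_0$ and $m_{g,0}$ unchanged. For $d=1$, consider the two collections
\[
(\lambda_1,\ m_{g,1}+W_g)\qquad\text{and}\qquad(\lambda_1-x\eta,\ m_{g,1}+W_g+x\nu_g).
\]
Their functions $M_{g,1}$ differ by $xc_g$. Their means $R_{g,1}(u)$ therefore differ by $-x\eta(u)+xc_g(p_g(u))=0$. Lemma \ref{lem} gives (ii).

For $(g,t)$ as in (iii), we have $\eta(t)=c_g(p)=1$ and $c_g(q)=0$. The two values of $(p-q)\CL_{g,t}$ differ by
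\[
-x(p-q)+x\int_q^p\nu_g(v)\,dv=-x(p-q)+xp=xq,
\]
which proves (iii).

It remains to check Assumption \ref{as:time}. Part (a) is preserved because $W_g$ and $\nu_g$ are continuous. For part (b), let $\xi^1_g$ and $\xi^2_g$ be the characteristics under the two collections. The first is a function of $(\xi_g,W_g)$, and $E_g$ has a density given that pair. Hence the law of $(E_g,\xi_g^1)$ is absolutely continuous with respect to the product of Lebesgue measure and the law of $\xi^1_g$.

By the Cameron--Martin theorem (Revuz and Yor, 1999, Chapter VIII), adding a Lipschitz function that vanishes at zero to a Brownian motion gives a law equivalent to Wiener measure. We apply this conditionally on $(E_g,p_g,\xi_g)$. The law of $(E_g,\xi_g^2)$ is then absolutely continuous with respect to that of $(E_g,\xi_g^1)$, and so with respect to the same product measure. Thus $E_g$ has a density given $\xi_g^1$ and also given $\xi_g^2$.

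Finally, if $I$ contains kinks, $c_g$ is still Lipschitz and $\nu_g$ is bounded. With $W_g=0$, every step except the verification of Assumption \ref{as:time} remains valid.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:rate}: upper bound}
\begin{proof}
All constants depend only on $(s,L)$. If $h_*>1$, the bound follows from $|\theta|\leq4L$. Otherwise $h_*\leq h\leq2h_*$, and it suffices to show that $\E|\hat\theta-\theta|\leq Ch^s$. Put $\sigma^2=1/(nTh^3)$. The choice of $h$ and $s\geq1$ give
\begin{equation}\label{eq:tuning}
Th\geq Kh\geq\ell,\qquad n^{-1}\log T\leq h^{2s},\qquad\sigma^2/K\leq h^{2s},\qquad\sigma^2\leq Ch^{2s-2}\leq C.
\end{equation}
We drop the index $d$. By Assumption \ref{as:smooth}, $\|M_g\|_{s+1}\leq C$ on $[1/L,1-1/L]$. Hence $\|G_g\|_{s+1}\leq C$ on each side of $g$, and $\varphi=k'$ has $\|\varphi\|_s\leq C$. Also, $1/L\leq a_g-b_g\leq L$. Equation \eqref{eq:slopes} gives
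\begin{equation}\label{eq:moment}
b_gG_g^+-a_gG_g^-=(a_g-b_g)\varphi(g),
\end{equation}
and the proof of Theorem \ref{thm:id}(ii) shows that \eqref{eq:main} holds with this $\varphi$.

We use one fact about least squares on a grid. Take $J\geq i+1$ equally spaced points in $[0,1]$, with spacing at least $1/(J+1)$. The average over these points of the outer product of $(1,x,\dots,x^i)$ has its smallest eigenvalue bounded below by a positive constant that depends only on $i$. For each $J$, this follows from the Vandermonde determinant and compactness. For large $J$, it follows from convergence of Riemann sums.

\emph{Step 1: slopes.} By this fact and \eqref{eq:tuning}, each slope in step (ii) is a linear combination of cell statistics with weights $\omega_u$ such that $\sum|\omega_u|\leq C/h$ and $\sum\omega_u^2\leq C/(Th^3)$. It is exact for polynomials of degree $\ell$.

The statistics $\hat p_g(u)$ and $\hat R_g(u)$ have variance at most $C/n$, or $C/(nK)$ for $g=\infty$. The first is unbiased. The bias of the second comes from cells with no observation having $D=d$, and is at most $C(1-1/L)^{n/2}\leq C/n$. The time effect cancels from $R_g(u)-R_\infty(u)$ at each date. By Taylor's theorem, $\hat a_g$, $\hat b_g$ and $\hat G_g^\pm$ therefore have bias at most $C\{h^s+1/(nh)\}\leq Ch^s$ and variance at most $C\sigma^2$. The pair $(\hat a_g,\hat b_g)$ is independent of $\hat G_g^\pm$.

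\emph{Step 2: block moments.} Let $P_j^\top\gamma_j$ be the Taylor polynomial of $\varphi$ at $jh$. Then $|\varphi-P_j^\top\gamma_j|\leq Ch^s$ on block $j$. Let $A_j$ be $\hat A_j$ evaluated at the true slopes. Each block contains at least $\lfloor Kh\rfloor\geq\ell$ exposure dates. We can therefore choose $c_0$ and $C_0$ so that, throughout $\mathcal P$, the smallest eigenvalue of $A_j$ is at least $2c_0$ and $|\gamma_j|\leq C_0-1$.

Define $Z_j=\hat B_j-\hat A_j\gamma_j$. Step 1 and \eqref{eq:moment} give $|\E Z_j|\leq Ch^s$. For its variance, write
\[
\hat G_g^\pm=\E\hat G_g^\pm+\zeta_g^\pm-\zeta^\pm_{\infty,g},
\]
where the last two terms are the centered contributions of cohort $g$ and of the never exposed cohort. The terms of $Z_j$ that contain $\zeta^\pm_{\infty,g}$ have mean zero and second moment at most $C(1+\sigma^2)\sigma^2/K$. By Minkowski's inequality, the same bound holds for their average. The remaining terms use only data from cohort $g$. They are independent across $g$, each with variance at most $C(\sigma^2+\sigma^4)$. The same reasoning applies to $\hat A_j$. With \eqref{eq:tuning}, we obtain
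\begin{equation}\label{eq:second}
\E|Z_j|^2+\E\|\hat A_j-A_j\|^2\leq C\Big(h^{2s}+\frac{\sigma^2}{Kh}\Big)\leq Ch^{2s-1}.
\end{equation}

\emph{Step 3: the integral.} Let $\delta_j=|Z_j|+\|\hat A_j-A_j\|$ and $\varrho_j=\hat\gamma_j-\gamma_j-A_j^{-1}Z_j$. If $\delta_j\leq c_0$, there is no trimming, and $\varrho_j=(\hat A_j^{-1}-A_j^{-1})Z_j$ has norm at most $C\delta_j^2$. If $\delta_j>c_0$, then $|\varrho_j|\leq2C_0+C\delta_j\leq C\delta_j^2$. By \eqref{eq:second} and $s\geq1$, we have $\E|\varrho_j|\leq Ch^s$.

Let $\Omega_j$ be the integral of $P_j$ over the part of block $j$ that lies in $[\tau,t]$, so that $|\Omega_j|\leq Ch$. Then
\[
\int_\tau^t(\hat\varphi-\varphi)=\sum_j\Omega_j^\top A_j^{-1}Z_j+\sum_j\Omega_j^\top\varrho_j+O(h^s).
\]
There are $1/h$ blocks. The vectors $Z_j$ and $Z_{j'}$ use different dates, and so are independent, when $|j-j'|\geq3$. The first sum thus has mean $O(h^s)$ and variance at most $Ch^{-1}h^2h^{2s-1}=Ch^{2s}$. Hence $\E|\int_\tau^t(\hat\varphi-\varphi)|\leq Ch^s$.

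\emph{Step 4: the matching date.} The interpolation in step (iv) uses only dates in $[e,2]$. It has bounded weights and approximation error at most $CT^{-s-1}$. Hoeffding's inequality, a union bound over dates, and \eqref{eq:tuning} give $\E\sup_{[e,t]}|\hat p_e-p_e|\leq Ch^s$. By the definition of $\hat\tau$,
\[
|\hat\tau-\tau|/L\leq|p_e(\hat\tau)-q|\leq2\sup_{[e,t]}|\hat p_e-p_e|+2|\hat q-q|,
\]
so $\E|\hat\tau-\tau|\leq Ch^s$. Since $\hat\varphi$ is bounded, Step 3 gives $\E|\int_{\hat\tau}^t\hat\varphi-\int_\tau^t\varphi|\leq Ch^s$. Since $\hat\tau$ is independent of $\hat G_e$ and $G_e$ is Lipschitz, we also have $\E|\hat G_e(\hat\tau)-G_e(\tau)|\leq Ch^s$.

The other ingredients of \eqref{eq:main} are estimated with mean absolute error at most $Cn^{-1/2}\leq Ch^s$. All true ingredients are bounded, as are $\hat p_e(t)$ and $\hat q$. The true and estimated denominators are at least $1/(2L)$. It follows that $\E|\hat\theta-\theta|\leq Ch^s$.

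Lastly, $K\leq T$ implies $r_{N,K}\geq(nT^2)^{-s/(2s+3)}$. The term $\sqrt{n^{-1}\log T}$ is thus at most $Cr_{N,K}$ whenever $T^{4s}(\log T)^{2s+3}\leq Cn^3$. This holds if $n\geq T^{3s/2}$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:rate}: lower bound}
\begin{proof}
We use the two-point method (Tsybakov, 2009, Chapter 2). If two laws of the sample have divergence at most $1/2$ and parameters $\theta_0$ and $\theta_1$, any estimator has mean absolute error at least $|\theta_1-\theta_0|/4$ under one of them.

Take $p_g^\infty(u)=1/4+u/8$ for all groups, and $p_g(u)=p_g^\infty(u)+(u-g)_+/8$ for $g\in\mathcal E$. This satisfies Assumption \ref{as:smooth}(a). With $v_g=p_g(g)$, the inverse paths extend to $[0,1]$ as
\[
\iota_\infty(v)=8v-2,\qquad\iota_g(v)=8v-2-4(v-v_g)_+.
\]
Here $\tau=(e+t)/2$. Thus $t-\tau\geq1/4$, $q\geq1/4$ and $p-q\leq1/8$.

The null has $\lambda_d=m_{g,d}=0$, so $\theta_0=0$. Each alternative changes only $d=1$. We specify $\lambda_1$ and smooth functions $M_{g,1}$, set $m_{g,1}(v)=(vM_{g,1}(v))'$, and build the pair of processes by Lemma \ref{lem}. Both belong to $\mathcal P$ if $\|m_{g,1}\|_s\leq1$ and $|\lambda_1|\leq1$. Under the alternative,
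\begin{equation}\label{eq:alt}
(p-q)\theta_1=pR_{e,1}(t)-qR_{e,1}(\tau)-q[\lambda_1(t)-\lambda_1(\tau)].
\end{equation}

\emph{The term $K^{-s}$.} Let $\chi:\mathbb R\to[0,1]$ be smooth and of period one. Let it vanish near the integers and equal one at distance $1/16$ or more from them. Its integral over an interval of length $y\geq1/4$ is at least $y-\lceil y\rceil/8\geq y/2$. Put
\[
\eta(u)=c_1K^{-s}\int_0^u\chi(Kz)\,dz,\qquad\lambda_1=-\eta,\qquad M_{g,1}=\eta\circ\iota_g.
\]
Since $\eta$ is constant near every exposure date, $M_{g,1}$ is smooth. Its derivative of order $i$ is bounded by $Cc_1K^{i-1-s}$ for $1\leq i\leq\ell+1$, so $\|M_{g,1}\|_{s+1}\leq Cc_1$. For small $c_1$, both processes are in $\mathcal P$. All means $R_{g,1}$ are zero, so the two laws of the sample coincide. By \eqref{eq:alt}, $\theta_1\geq c_1K^{-s}/4$.

\emph{The term $N^{-s/(2s+3)}$.} We may assume that $N^{-1/(2s+3)}\geq1/K$, since otherwise the previous term is the larger one. Let $h=h_0N^{-1/(2s+3)}$ and $\delta=c_2h^s$. Choose a smooth $\chi_0$ with $\chi_0(z)=z_+$ for $|z|\geq1$, and put
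\[
\lambda_1(u)=-\delta u,\qquad M_{\infty,1}=\delta\iota_\infty,\qquad M_{g,1}(v)=\delta\Big[8v-2-4h\chi_0\Big(\frac{v-v_g}{h}\Big)\Big].
\]
Then $\|M_{g,1}\|_{s+1}\leq C\delta h^{-s}=Cc_2$ and $R_{\infty,1}=0$. For $g\in\mathcal E$, we have $|R_{g,1}|\leq C\delta h$, and $R_{g,1}(u)=0$ unless $|u-g|<8h$. By \eqref{eq:alt}, $(p-q)\theta_1\geq\delta/16-C\delta h$. Fix $h_0\leq1$ small enough that $\theta_1\geq\delta/4$.

Since $Th\geq h_0$, each cohort has at most $16Th+1\leq CTh$ dates with a nonzero mean. By Lemma \ref{lem}, the divergence between the laws of the sample is at most
\[
C\,nK\cdot Th\cdot\delta^2h^2=Cc_2^2Nh^{2s+3}\leq Cc_2^2.
\]
For small $c_2$, this is at most $1/2$ and both processes are in $\mathcal P$. Taking the larger of the two bounds completes the proof.
\end{proof}

\paragraph{Proof of Corollary \ref{cor}}
\begin{proof}
By continuity and dominated convergence, the conditional mean of $\varepsilon'_{g,d}(u)$ given $(E_g,p_g)$ vanishes at all $u$ simultaneously, almost surely. In particular, it vanishes at $u=E_g$. The proof of Theorem \ref{thm:id}(i) now gives $\Phi_{g,d}=k_d'(E_g)-\varepsilon'_{g,d}(E_g)$. Whether a group is kinked depends only on $(E_g,p_g)$, so $\varphi_d=k_d'$ almost everywhere on covered intervals. As in the proof of part (ii), the right side of \eqref{eq:main} exceeds the left side by
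\[
\frac1{p-q}\sum_dq^{(d)}\int_\tau^t\varepsilon'_{g,d}(u)\,du.
\]
This has conditional mean zero, because $p$, $q$ and $\tau$ are functions of $(E_g,p_g)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:cic}}
\begin{proof}
We take $d=1$ and drop the index. For $d=0$, averages over $[0,x]$ are replaced by averages over $[x,1]$. Define
\[
H_g(x,z)=\Prb(U\leq z\mid V\leq x,g)=\frac1x\int_0^x\!\int_0^zf_g(z',v)\,dz'\,dv.
\]
This function is Lipschitz when $x$ is restricted to a compact subset of $(0,1)$. Its derivative $\partial_zH_g$ is jointly continuous and bounded away from zero.

Outside a null set $\mathcal N_g$, every $x$ is a Lebesgue point of $v\mapsto\int_0^zf_g(z',v)\,dz'$ for all rational $z$. Because $f_g$ is bounded, it is then a Lebesgue point for all $z$. For such $x$, the derivative $\partial_xH_g(x,z)$ exists. Since $\partial_zH_g$ is continuous, $H_g$ is differentiable at $(x,z)$ for every $z\in(0,1)$. If $f_g$ is continuous, $\mathcal N_g$ may be taken empty.

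Let $\rho(u,z)=H_\infty(p_\infty(u),z)$, and let $\psi(u,\cdot)$ be the inverse of $\rho(u,\cdot)$. The map $(u,z)\mapsto(u,\rho(u,z))$ is bi-Lipschitz. For $u$ outside the null set $\mathcal N=p_\infty^{-1}(\mathcal N_\infty)$, it is differentiable with an invertible derivative at every $z\in(0,1)$. Hence $\psi$ is Lipschitz, and it is differentiable at $(u,r)$ for all $u\notin\mathcal N$ and $r\in(0,1)$. At these points, set $w=-\partial_u\psi/\partial_r\psi$.

Assumption \ref{as:cic} gives $F_{g,u}(\Lambda_u(z))=H_g(p_g(u),z)$. Therefore $C_g(u,r)=H_g(p_g(u),\psi(u,r))$. As in the proof of Theorem \ref{thm:id}, we have $p_g(E_g)\notin\mathcal N_g$ and $E_g\notin\mathcal N$ almost surely. For a kinked group, the chain rule at $(E_g,r)$ gives
\[
\partial_t^+C_g=a_g\partial_xH_g+\partial_zH_g\,\partial_u\psi,\quad
\partial_t^-C_g=b_g\partial_xH_g+\partial_zH_g\,\partial_u\psi,\quad
\partial_rC_g=\partial_zH_g\,\partial_r\psi.
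\]
This proves \eqref{eq:w}. By coverage, the data determine the function $w(u,\cdot)$ for almost every $u\in[\tau,t]$.

For any Lipschitz path $r(u)$ in $(0,1)$, the function $\psi(u,r(u))$ is Lipschitz. Its derivative is $\partial_r\psi\cdot\{r'(u)-w(u,r(u))\}$ almost everywhere, with $\partial_r\psi>0$. The path therefore solves the differential equation if and only if $\psi(u,r(u))$ is constant. The unique solution starting from $r_0$ is $r(u)=\rho(u,\psi(\tau,r_0))$.

It follows that $\Gamma(\rho(\tau,z))=\rho(t,z)$, and so $Q(\Lambda_\tau(z))=\Lambda_t(z)$ for all $z$. Since $p_g(\tau)=q$,
\[
F_{g,\tau}(Q^{-1}(y))=H_g(q,\Lambda_t^{-1}(y))=\Prb(Y_t(1)\leq y\mid V\leq q,g).
\]
We also have $F_{g,t}(y)=\Prb(Y_t(1)\leq y\mid V\leq p,g)$. Multiplying these by $q$ and $p$ and subtracting gives \eqref{eq:dist}.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

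\hspace*{-1.5em}Akerman, A., I. Gaarder, and M. Mogstad (2015): ``The Skill Complementarity of Broadband Internet,'' \emph{Quarterly Journal of Economics}, 130, 1781--1824.

Athey, S., and G. W. Imbens (2006): ``Identification and Inference in Nonlinear Difference-in-Differences Models,'' \emph{Econometrica}, 74, 431--497.

Black, S. E., P. J. Devereux, and K. G. Salvanes (2005): ``Why the Apple Doesn't Fall Far: Understanding Intergenerational Transmission of Human Capital,'' \emph{American Economic Review}, 95, 437--449.

Card, D., D. S. Lee, Z. Pei, and A. Weber (2015): ``Inference on Causal Effects in a Generalized Regression Kink Design,'' \emph{Econometrica}, 83, 2453--2483.

Chamberlain, G. (1992): ``Efficiency Bounds for Semiparametric Regression,'' \emph{Econometrica}, 60, 567--596.

Chernozhukov, V., I. Fern\'andez-Val, S. Hoderlein, H. Holzmann, and W. Newey (2015): ``Nonparametric Identification in Panels Using Quantiles,'' \emph{Journal of Econometrics}, 188, 378--392.

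de Chaisemartin, C. (2010): ``A Note on Instrumented Difference in Differences,'' working paper.

de Chaisemartin, C., and X. D'Haultf\oe uille (2018): ``Fuzzy Differences-in-Differences,'' \emph{Review of Economic Studies}, 85, 999--1028.

de Chaisemartin, C., X. D'Haultf\oe uille, D. Sow, G. Vazquez-Bare, and F. Pasquier (2026): ``Difference-in-Differences for Continuous Treatments and Instruments with Stayers,'' arXiv:2201.06898.

de Chaisemartin, C., X. D'Haultf\oe uille, and G. Vazquez-Bare (2024): ``Difference-in-Difference Estimators with Continuous Treatments and No Stayers,'' \emph{AEA Papers and Proceedings}, 114, 610--613.

D'Haultf\oe uille, X., S. Hoderlein, and Y. Sasaki (2023): ``Nonparametric Difference-in-Differences in Repeated Cross-Sections with Continuous Treatments,'' \emph{Journal of Econometrics}, 234, 664--690.

Dong, Y. (2018): ``Jump or Kink? Regression Probability Jump and Kink Design for Treatment Effect Evaluation,'' working paper.

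Graham, B. S., and J. L. Powell (2012): ``Identification and Estimation of Average Partial Effects in `Irregular' Correlated Random Coefficient Panel Data Models,'' \emph{Econometrica}, 80, 2105--2152.

Heckman, J. J., and E. Vytlacil (2005): ``Structural Equations, Treatment Effects, and Econometric Policy Evaluation,'' \emph{Econometrica}, 73, 669--738.

Hudson, S., P. Hull, and J. Liebersohn (2017): ``Interpreting Instrumented Difference-in-Differences,'' working paper.

Ishihara, T. (2020): ``Identification and Estimation of Time-Varying Nonseparable Panel Data Models without Stayers,'' \emph{Journal of Econometrics}, 215, 184--208.

Lee, D. S. (2008): ``Randomized Experiments from Non-random Selection in U.S. House Elections,'' \emph{Journal of Econometrics}, 142, 675--697.

Miyaji, S. (2024): ``Instrumented Difference-in-Differences with Heterogeneous Treatment Effects,'' arXiv:2405.12083.

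Picchetti, P. (2026): ``Design-Based Inference for Fuzzy Difference-in-Differences,'' arXiv:2611.24402.

Raaschou-Pedersen, J. S. (2026): ``Doubly Robust Instrumented Difference-in-Differences,'' arXiv:2605.03699.

Revuz, D., and M. Yor (1999): \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer.

Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}, Springer.

\endgroup
\end{document}
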